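# Critical dimensions for the quadratic-mean threshold in projection estimation of the spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the projection estimator of the spectral density that computes the Fourier coefficients up to order $k_n$ from $n$ observations and stops at the last one exceeding their quadratic mean. Aubin and Ignaccolo introduced this rule and used it in their simulations, but their theorems concern a deterministic threshold. We ask how to choose $k_n$, subject to $k_n\to\infty$ and $k_n=o(n)$.

For centred stationary processes that are geometrically $\alpha$-mixing and have all moments, the critical values of $k_n$ do not depend on the process. If the spectral density has a finite development, its order is consistently estimated up to $k_n\approx n/(4\log n)$, and the mean integrated square error (MISE) is $O(1/n)$ up to $k_n\approx n/(8\log n)$. We give explicit asymptotics through both transitions. For ARMA spectral densities with an infinite development, the MISE has order $\log n/n$ when $k_n=\lfloor n/(8\log n)\rfloor$, and order $1/\log n$ for the logarithmic $k_n$ used so far.

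For finite moving averages with i.i.d. symmetric nonzero innovations and no moment assumption, the order is consistently estimated for every innovation law if and only if $k_n=o(\sqrt n)$. We also find the critical power of $n$ for each tail index.

## 1. Introduction

A projection estimator, in the sense of Cencov (1962), is a partial sum of an estimated Fourier series, and its quality depends on where the sum stops. Bosq (2005) stops at the last index $j\le k_n$ whose estimated coefficient exceeds a deterministic threshold. The resulting density estimator has a MISE of order $1/n$ whenever the true development is finite. Bosq and Blanke (2007) extend this superoptimality to other functional parameters, and Souare (2008) treats the spectral density and the order of a moving average. Politis (2003) uses a related correlogram rule to select a bandwidth. In these procedures the user has to set the size of the threshold.

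Aubin and Ignaccolo (preprint) take the minimum of two thresholds: a deterministic one, proportional to a constant $c$, and the quadratic mean of the $k_n+1$ estimated coefficients. Their asymptotic theory rests on showing that, for fixed $c$, the minimum is eventually the deterministic threshold. Their simulations take $c$ so large that it is the quadratic mean. The estimator that they simulate is therefore not covered by their theorems, and the choice of its only parameter $k_n$ is open.

The closest results describe the largest of many sample autocovariances. Jirak (2011) obtains a Gumbel limit for logarithmically many lags. Xiao and Wu (2014) reach $O(n^\eta)$ lags, $\eta<1$, for dependent data, and they normalize by a sum of squared sample autocorrelations. Kasugai (2026) covers all lags for independent data. These limit laws do not settle the question. We need about $n/\log n$ lags of a dependent process, and a threshold computed from those same lags. Moreover, superoptimality is decided by events of probability about $1/k_n$, which convergence in distribution does not see.

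In this work we show that, for the spectral density, the quadratic mean automatically carries the correct noise scale. Under geometric mixing with all moments, this gives two distribution-free critical dimensions, one for order estimation and one for superoptimality. It also gives an estimator with no parameter left to choose. A slowly growing $k_n$ turns out to be costly for ARMA processes, while heavy tails can force $k_n$ down to $o(\sqrt n)$.

Section 2 defines the estimator, and Section 3 gives its asymptotic behaviour. Section 4 contains a finite sample bound and the heavy-tailed case. Section 5 discusses the results, and the proofs are in the Appendix.

## 2. Quadratic-mean Projection Estimator (qPE)

We observe $X_1,\dots,X_n$ from a strictly stationary real process. Except in Section 4, we make the following assumption.

**(G)** $\mathbb EX_0=0$, $\mathbb EX_0^2>0$, $\mathbb E|X_0|^p<\infty$ for every $p$, and the strong mixing coefficients of $(X_t)$ satisfy $\alpha(h)\le ae^{-bh}$ for some $a,b>0$.

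Let $c_j=\mathbb E(X_0X_j)$, $p_0=(2\pi)^{-1/2}$ and $p_j=\pi^{-1/2}$ for $j\ge1$. In the orthonormal system $e_j(\lambda)=p_j\cos j\lambda$ of $L^2[-\pi,\pi]$, the spectral density is $\varphi=\sum_{j\ge0}\varphi_je_j$ with $\varphi_j=p_jc_j$. Put
$$
\widehat c_j=\frac1{n-j}\sum_{t=1}^{n-j}X_tX_{t+j},\qquad \widehat\varphi_{j,n}=p_j\widehat c_j,\qquad
\gamma_n^2=\frac1{k_n+1}\sum_{j=0}^{k_n}\widehat\varphi_{j,n}^2 .
$$
We say that a lag $j\le k_n$ *exceeds* if $|\widehat\varphi_{j,n}|>\gamma_n$. Let $\widehat k_n$ be the largest such lag, or $k_n$ if there is none. The ***quadratic-mean projection estimator*** is
$$
\widehat\varphi_n=\sum_{j=0}^{\widehat k_n}\widehat\varphi_{j,n}e_j .
$$
It is the estimator of Aubin and Ignaccolo with $c=\infty$. All asymptotic statements assume that $k_n\to\infty$ and $k_n/n\to0$.

As in their paper, $\varphi\in\mathcal G_0(K)$ means that $\varphi_K\ne0$ and $\varphi_j=0$ for $j>K$. The union of these classes is $\mathcal G_0$, and $\varphi\in\mathcal G_1$ means that the development is infinite.

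The following observation motivates our results. Let
$$
\tau=\sum_{h\in\mathbb Z}c_h^2=2\pi\|\varphi\|^2 .
$$
By the formula of Bartlett (1946), the variance of $\widehat\varphi_{j,n}$ at a large lag is close to $2\|\varphi\|^2/n$. On the other hand, $\gamma_n^2$ is close to $\|\varphi\|^2/k_n$. The unknown norm cancels, and the threshold lies at about $\sqrt{n/(2k_n)}$ standard deviations for every process.

## 3. Asymptotic behaviour of qPE

The results are expressed through the deterministic sequence
$$
\Lambda_n=\frac{8(e^{1/4}-1)}{\sqrt{\pi e}}\;\frac{k_n^{3/2}}{n^{1/2}}\;\exp\Big(-\frac n{4k_n}\Big)
$$
and the functions
$$
G(s)=\frac{e^{1/4}-e^{s/4}}{e^{1/4}-1},\qquad \Psi(\lambda)=\int_0^1\big(1-e^{-\lambda G(s)}\big)\,ds .
$$
Note that $\Psi(\lambda)\asymp\min(1,\lambda)$, where $\asymp$ means that the ratio stays between two positive constants.

### 3.1. Superoptimality in $\mathcal G_0$

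We begin with the truncation index.

**Theorem 3.1.** *Assume (G) and $\varphi\in\mathcal G_0(K)$. Then*
$$
\mathbb P(\widehat k_n=K)=e^{-\Lambda_n}+o(1).
$$
*In particular, $\mathbb P(\widehat k_n=K)\to1$ if and only if*
$$
\frac n{4k_n}-\log n+\frac32\log\log n\to+\infty .
$$
*If $\limsup k_n(\log n)/n<1/4$, then almost surely $\widehat k_n=K$ for $n$ large enough.*

For the MISE, let
$$
v_K=\sum_{j=0}^Kp_j^2\sum_{h\in\mathbb Z}\operatorname{Cov}(X_0X_j,X_hX_{h+j}).
$$
This is the limit of $n$ times the MISE of the projection estimator that knows $K$.

**Theorem 3.2.** *Assume (G) and $\varphi\in\mathcal G_0(K)$. Then*
$$
n\,\mathbb E\|\widehat\varphi_n-\varphi\|^2=v_K+(2+o(1))\,\|\varphi\|^2\,k_n\Psi(\Lambda_n)+o(1).
$$
*The left-hand side is bounded if and only if*
$$
\frac n{4k_n}-2\log n+\frac52\log\log n
$$
*is bounded below. It tends to $v_K$ if and only if this sequence tends to $+\infty$.*

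The two transitions are distinct. If $k_n\sim n/(A\log n)$ with $4<A<8$, the true order is almost surely found for large $n$, yet the MISE is $n^{1-A/4+o(1)}$. The errors on the order are rare, but they typically add a positive fraction of the $k_n$ coefficients.

### 3.2. Convergence in $\mathcal G_1$

**Theorem 3.3.** *Assume (G) and $\varphi\in\mathcal G_1$. Then*
$$
\mathbb E\|\widehat\varphi_n-\varphi\|^2=O\Big(\frac{\log k_n}{k_n}+\frac{k_n}n\min(1,\Lambda_n)\Big).
$$
*If moreover $\varphi$ is an ARMA spectral density, then*
$$
\mathbb E\|\widehat\varphi_n-\varphi\|^2\asymp\frac1{k_n}+\frac{k_n}n\min(1,\Lambda_n).
$$

Aubin and Ignaccolo use $k_n=2\lfloor\log n\rfloor+1$. For an AR(1) process satisfying (G) and having a nonzero coefficient, the MISE of qPE then has exact order $1/\log n$. The classical projection estimator with the same $k_n$ has MISE $O(k_n/n+\sum_{j>k_n}\varphi_j^2)$, which decreases polynomially. So any small-sample advantage of qPE with this $k_n$ is eventually reversed. The three theorems provide a remedy.

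**Corollary 3.4.** *Assume (G) and take $k_n=\lfloor n/(8\log n)\rfloor$.*

- *If $\varphi\in\mathcal G_0(K)$, then almost surely $\widehat k_n=K$ for large $n$, and $n\,\mathbb E\|\widehat\varphi_n-\varphi\|^2\to v_K$.*
- *If $\varphi\in\mathcal G_1$, the MISE is $O(\log^2n/n)$. It has exact order $\log n/n$ in the ARMA case.*

*The MISE statement in $\mathcal G_0(K)$ fails if $8$ is replaced by any smaller positive constant.*

For comparison, the bound stated by Aubin and Ignaccolo in $\mathcal G_1$, for finite $c$, is $O(k_n\log^{2\Gamma}n/n)$ with $\Gamma>1$.

### 3.3. Comparison among thresholds

Aubin and Ignaccolo suggest replacing the quadratic mean by another summary, such as the mean. For power means of lower order, the critical dimension is smaller and depends on the unknown function.

**Proposition 3.5.** *Assume (G) and $\varphi\in\mathcal G_0(K)$. For $0<\nu\le2$, replace $\gamma_n$ by $\big((k_n+1)^{-1}\sum_{j=0}^{k_n}|\widehat\varphi_{j,n}|^\nu\big)^{1/\nu}$. Let $k_n\sim t\,(n/\log n)^{\nu/2}$ with $t>0$, and put*
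$$
t_\nu=(2\nu)^{-\nu/2}\,\|\varphi\|^{-\nu}\sum_{j=0}^K|\varphi_j|^\nu .
$$
*Then $\mathbb P(\widehat k_n=K)$ tends to $1$ if $t<t_\nu$, and to $0$ if $t>t_\nu$.*

In this range, $t_\nu$ is independent of $\varphi$ only for $\nu=2$.

## 4. Finite sample behaviour and heavy tails

We now drop (G) and consider the following model.

**(M)** $X_t=\sum_{i=0}^K\psi_iZ_{t-i}$, where $\psi_0\psi_K\ne0$, $\sum_i\psi_i^2=1$, and the $Z_t$ are i.i.d. and symmetric with $\mathbb P(Z_0=0)=0$.

The normalization is harmless because $\widehat k_n$ is scale invariant. The spectral density may not exist, but $\widehat k_n$ is still an estimator of $K$.

### 4.1. Arbitrary symmetric innovations

**Theorem 4.1.** *Assume (M). If $64(K+2)/(\psi_0\psi_K)^2\le k_n\le n/2$, then*
$$
\mathbb P(\widehat k_n\ne K)\le 64(3K+1)\,\frac{(k_n+1)^2}{n-1}.
$$
*Moreover, for given $\psi_0,\dots,\psi_K$, we have $\mathbb P(\widehat k_n=K)\to1$ for every innovation law allowed in (M) if and only if $k_n=o(\sqrt n)$.*

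### 4.2. Innovations with a tail index

The next result describes the range between $\sqrt n$ and $n/\log n$.

**Theorem 4.2.** *Assume (M), with $\mathbb P(|Z_0|\ge x)=x^{-\beta+o(1)}$ as $x\to\infty$ for some $\beta>0$. Let $k_n=n^{\theta+o(1)}$ with $0<\theta<1$, and put*
$$
\theta_c(\beta)=\frac{2\max(1,\beta-1)}{\beta+2}.
$$
*Then $\mathbb P(\widehat k_n=K)$ tends to $1$ if $\theta<\theta_c(\beta)$, and to $0$ if $\theta>\theta_c(\beta)$.*

The critical exponent is not monotone. It decreases from $1$ to $1/2$ as $\beta$ goes from $0$ to $2$, and returns to $1$ at $\beta=4$. The least favourable tails are thus those at the boundary of finite variance.

## 5. Discussion

With the quadratic-mean threshold, $k_n$ determines both the number of candidate coefficients and the height of the threshold. A small $k_n$ gives a high threshold, hence a large bias in $\mathcal G_1$. Under (G), one can increase $k_n$ to $n/(8\log n)$ at no first-order cost in $\mathcal G_0$, without knowing the mixing constants. Under (M), with unknown tails, only $k_n=o(\sqrt n)$ guarantees consistent order estimation.

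The cancellation in Section 2 comes from Bartlett's formula, and we do not claim it for other functional parameters. We have not treated arithmetic mixing, an unknown mean, or the boundary $\theta=\theta_c(\beta)$. Finally, Corollary 3.4 is asymptotic and does not identify the best $k_n$ for samples of size 50 to 150.

## Appendix: proofs

We write $k=k_n$, $u=n/(4k)$ and $m=\lceil\log^2n\rceil$, and $\mathcal N$ denotes a standard normal variable. Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the lags involved. We pass to subsequences when distinguishing cases. Note that
$$
\Lambda_n\asymp n\,u^{-3/2}e^{-u},\qquad k\Lambda_n\asymp n^2u^{-5/2}e^{-u}. \tag{1}
$$

### A.1. Preliminary lemmas

Assume (G). Let
$$
S_j(N)=\sum_{t=1}^N(X_tX_{t+j}-c_j),\qquad W_j=\frac{S_j(n-j)}{\sqrt{\tau(n-j)}}\quad(0\le j\le n/2).
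$$
Define $\bar S_j(N)$ and $\bar W_j$ in the same way from $\bar X_t=X_t\mathbb 1\{|X_t|\le n^{1/100}\}$, centring each product at its own mean and keeping $\tau$. Since all moments are finite, $\|S_j(N)-\bar S_j(N)\|_p$ is negligible for $N\le n$ and each fixed $p$.

We use two classical inequalities (see Rio 2000). If $U$ and $U'$ depend on a past and a future of the process separated by $h$, then
$$
|\operatorname{Cov}(U,U')|\le4\alpha(h)\|U\|_\infty\|U'\|_\infty,\qquad
|\operatorname{Cov}(U,U')|\le C\alpha(h)^{1/2}\|U\|_4\|U'\|_4 . \tag{2}
$$
The second one, applied across the largest gap between the time indices, gives
$$
|c_h|\le C\rho^{|h|},\qquad |\operatorname{cum}(X_{t_1},\dots,X_{t_4})|\le C\rho^{\max t_i-\min t_i}.
$$
Let $R_d=\tau^{-1}\sum_hc_hc_{h+d}$. Then $R_0=1$ and $|R_d|\le C\rho^{|d|}$. Since $R_d=\|\varphi\|^{-2}\int\varphi(\lambda)^2\cos(d\lambda)\,\mathrm d\lambda$, we also have $\bar R:=\sup_{d\ne0}|R_d|<1$.

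The counting argument in the first lemma adapts the dependency graph method of Janson (1988).

**Lemma A.1.** *Let $L=2\lceil\log^7n\rceil$.*

(i) *For $j,l\le n/2$, $\operatorname{Cov}(W_j,W_l)=R_{j-l}+O(n^{-1}+\rho^{\max(j,l)})$.*

(ii) *For large $n$, $3\le\ell\le L$, arbitrary lags $j_i$ and $N_i\in[n/2,n]$, the joint cumulant of the $\ell$ variables $\bar S_{j_i}(N_i)/\sqrt{\tau N_i}$ is at most $n^{-\ell/7}$ in absolute value.*

(iii) *For every $p$, $\|S_j(N)\|_p\le C_p\sqrt N$ for all $j$ and $N$.*

**Proof.** (i) With $h=t-s$,
$$
\operatorname{Cov}(X_tX_{t+j},X_sX_{s+l})=c_hc_{h+j-l}+c_{h-l}c_{h+j}+\operatorname{cum}(X_t,X_{t+j},X_s,X_{s+l}).
$$
Summed in absolute value over $h$, the last two terms give $O(\rho^{\max(j,l)})$. The number of pairs $(t,s)$ with difference $h$ is $\sqrt{(n-j)(n-l)}+O(|h|+|j-l|)$. Since $\sum_h(|h|+|d|)|c_hc_{h+d}|$ is bounded in $d$, (i) follows. The same identity gives $\operatorname{Var}S_j(N)\le CN$ for all $j$ and $N$.

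(ii) Expand the cumulant as a sum, over $(t_1,\dots,t_\ell)$, of cumulants of the variables $Y_i=\bar X_{t_i}\bar X_{t_i+j_i}$. These variables are bounded by $M=n^{1/50}$. By the moment-cumulant formula, each term is at most $\ell^\ell M^\ell$ in absolute value.

Let $D=\lceil\log^9n\rceil$. Join $i$ and $i'$ if the sets $\{t_i,t_i+j_i\}$ and $\{t_{i'},t_{i'}+j_{i'}\}$ are within distance $D$. Counting along a spanning tree, at most $\ell^{\ell-2}n(8D+4)^{\ell-1}$ tuples give a connected graph. After normalization, they contribute at most
$$
n^{1-\ell/2}(CL^2DM)^\ell\le\big(CL^2Dn^{1/50-1/6}\big)^\ell\le\tfrac12n^{-\ell/7}.
$$

For a disconnected graph, cut the $2\ell$ time points at every gap larger than $D$. Each piece involves a single component of the graph. If the pieces are replaced by independent copies, the cumulant therefore vanishes. By (2), this replacement changes each moment $\mathbb E\prod_{i\in I}Y_i$ by at most $8\ell\alpha(D)M^{|I|}$. The original cumulant is thus at most $8\ell^{\ell+2}\alpha(D)M^\ell$ in absolute value. All such tuples together contribute at most $\exp(CL\log n-bD)\le\frac12n^{-\ell/7}$.

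(iii) Apply (ii) with $n=N$. Together with the variance bound, it bounds the cumulants of each fixed order, hence the moments. The truncation error is negligible. ∎

**Lemma A.2.** *For every $p$, $\ \max_{l\le k}\big\|\sum_{j=1}^lW_j^2-l\big\|_p\le C_pk^{5/7}$.*

**Proof.** By Lemma A.1(i), $\sum_{j\le k}|\mathbb EW_j^2-1|$ and $\max_j\sum_{l\le k}|\operatorname{Cov}(W_j,W_l)|$ are bounded. We may therefore work with $\bar W_j^2-\mathbb E\bar W_j^2$, and we take $p$ even.

The expectation of $\prod_{i=1}^p(\bar W_{j_i}^2-\mathbb E\bar W_{j_i}^2)$ is a sum of products of cumulants, indexed by partitions of the $2p$ factors. These partitions contain no singleton and no block consisting of exactly the two factors of one square.

Fix such a partition, and suppose that $q$ factors lie in blocks of size at least three. These blocks contribute at most $n^{-q/7}\le k^{-q/7}$. The other blocks are pairs. They define a loopless multigraph on $\{1,\dots,p\}$ with at least $(2p-q)/2$ non-isolated vertices. A spanning forest has at least $(2p-q)/4$ edges. When we sum over $j_1,\dots,j_p$, each of these edges replaces a factor $k$ by a constant. The total is at most $Ck^{p-q/7-(2p-q)/4}\le Ck^{5p/7}$. ∎

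The next lemma is a multivariate form of the cumulant method for moderate deviations (Saulis and Statulevičius 1991). We prove the version that we need.

**Lemma A.3.** *Fix $r$ and $B$. Let each of $U_1,\dots,U_r$ be a linear combination of at most $B$ of the $W_j$, with coefficients bounded by $B$. Suppose that $U=(U_1,\dots,U_r)$ has covariance matrix $\mathrm{Id}+O(1/n)$. Then, uniformly in such $U$ and in $0\le x_i\le B\sqrt{\log n}$,*
$$
\mathbb P(|U_i|>x_i\text{ for all }i)\sim\prod_{i=1}^r\mathbb P(|\mathcal N|>x_i).
$$

**Proof.** Let $\bar U$ be the truncated version of $U$, with covariance matrix $\Sigma$. Put $\sigma^2=1+\log^{-4}n$, and let $\xi$ be an independent centred Gaussian vector with covariance $\sigma^2\mathrm{Id}-\Sigma$. Outside a negligible event, $|U-\bar U-\xi|_\infty\le1/\log n$.

Changing $x_i$ by $1/\log n$, or dividing it by $\sigma$, multiplies the Gaussian tails by $1+o(1)$. Their product is at least a fixed negative power of $n$. It is therefore enough to prove the claim for $\bar U+\xi$.

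Let $P(w)=\frac12w^\top\Sigma w+P_3(w)$ be the Taylor polynomial of degree $L$ of $\log\mathbb Ee^{w^\top\bar U}$, and put $T=\log^3n$. By Lemma A.1(ii), for complex $w$ with $|w|_\infty\le2T$,
$$
|P_3(w)|\le n^{-1/3},\qquad |P(w)|\le|w|^2+1 .
$$
For $t\in[-T,T]^r$, let $a_\ell$ be the Taylor coefficients of $z\mapsto e^{P(izt)}$. Cauchy's estimate on $|z|=2$ gives $|a_\ell|\le2^{-\ell}e^{4rT^2+1}$. For $\ell\le L$ we have $a_\ell=\mathbb E(it^\top\bar U)^\ell/\ell!$. Since $L$ is even, Taylor's formula yields
$$
\big|\mathbb Ee^{it^\top\bar U}-e^{P(it)}\big|\le|a_L|+\sum_{\ell\ge L}|a_\ell| .
$$
This is negligible, because $L/T^2\to\infty$.

The characteristic function of $\xi$ has a negligible integral outside $[-T,T]^r$. Hence, up to a negligible error, the density of $\bar U+\xi$ at $y$ is
$$
(2\pi)^{-r}\int_{[-T,T]^r}F(it)\,dt,\qquad F(w)=\exp\big(-w^\top y+\tfrac12\sigma^2w^\top w+P_3(w)\big).
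$$
For $|y|_\infty\le\log n$, shift the contours one coordinate at a time to $\operatorname{Re}w=y/\sigma^2$. On the connecting sides, $|F|\le2e^{-T^2/2}$. On the final contour,
$$
F(y/\sigma^2+it)=\big(1+O(n^{-1/3})\big)\,e^{-|y|^2/(2\sigma^2)-\sigma^2|t|^2/2}.
$$
So on this cube the density is $1+O(n^{-1/3})$ times the $N(0,\sigma^2\mathrm{Id})$ density, plus a negligible error.

Finally, take $\ell=2\lceil\log n\rceil$. Cauchy's estimate at radius $\sqrt\ell$ gives $\mathbb E\bar U_i^\ell\le e(e^2\ell)^{\ell/2}$. By Markov's inequality, the mass of $\bar U+\xi$ outside the cube is negligible. ∎

We deduce a Poisson approximation with a relative error, which remains informative when the mean tends to zero.

**Lemma A.4.** *Let $I$ be a set of lags in $(m,n/2]$. Let $x^2\asymp\log n$, and let $x_j>0$ satisfy $x_j^2=x^2+O(1)$ uniformly in $j\in I$. With $\mu=\sum_{j\in I}\mathbb P(|\mathcal N|>x_j)$,*
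$$
\mathbb P(|W_j|>x_j\text{ for some }j\in I)=(1+o(1))(1-e^{-\mu}).
$$

**Proof.** If $\mu\to\infty$, we can apply the bounded case to subsets of $I$ whose mean tends to an arbitrarily large constant. So assume that $\mu$ is bounded. Put $\pi_0=\mathbb P(\mathcal N^2>x^2)\le n^{-c}$, so that $|I|\pi_0\asymp\mu$. Let $H$ count the $j\in I$ with $|W_j|>x_j$. We claim that, for each fixed $r$,
$$
\mathbb E[H(H-1)\cdots(H-r+1)]=\mu^r+o(\mu). \tag{3}
$$

Split an $r$-tuple of lags into clusters at the gaps larger than $m$. There are $O(|I|^qm^r)$ tuples with $q$ clusters. For $q=r$, Lemmas A.1(i) and A.3 apply. These tuples contribute $\mu^r+o(\mu)$, because $|I|^qm^r\pi_0^r=o(\mu)$ for $1\le q<r$.

Now take a tuple of distinct lags with $q<r$ clusters. Choose two lags $j,j'$ from one cluster, and lags $l_1,\dots,l_{q-1}$, one from each of the others. Define $\eta>0$ by $1+\eta=2/(1+\bar R)$. If all the chosen lags are counted by $H$, then for some choice of signs
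$$
\frac{1+\eta}2(\pm W_j\pm W_{j'})+\sum_{i=1}^{q-1}\pm W_{l_i}>(q+\eta)\min_{l\in I}x_l .
$$
The left-hand side has variance at most $q+\eta+o(1)$, and this variance is bounded away from zero. By Lemma A.3 in dimension one, the probability is at most $\pi_0^{q+\eta-o(1)}$. These tuples contribute $O(\mu^qm^r\pi_0^{\eta-o(1)})=o(\mu)$, which proves (3).

If $\mu\to0$, we conclude by the Bonferroni inequalities. If $\mu$ has a positive limit, (3) shows that $H$ converges to a Poisson variable. ∎

### A.2. The threshold and the cost of overfitting

Let $\Omega_n$ be the event on which
$$
\max_{j\le k}|W_j|\le n^{1/100}\qquad\text{and}\qquad\max_{l\le k}\Big|\sum_{j=1}^lW_j^2-l\Big|\le k^{5/7}n^{1/100}.
$$
By Lemmas A.1(iii) and A.2, its complement is negligible. By the Cauchy–Schwarz inequality, the complement can also be ignored in the expectations below.

Put $\widehat\tau=\widehat c_0^{\,2}+2\sum_{j=1}^k\widehat c_j^{\,2}=2\pi(k+1)\gamma_n^2$. Substituting $\widehat c_j=c_j+\sqrt{\tau/(n-j)}\,W_j$, we get on $\Omega_n$
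$$
\widehat\tau/\tau=1+2k/n+O(\rho^k+k^2/n^2+n^{-1/4}). \tag{4}
$$
In particular, $\gamma_n^2\sim\|\varphi\|^2/k$ on $\Omega_n$. So on this event, for large $n$, any fixed lag with $c_j\ne0$ exceeds, and $\widehat k_n$ is the last exceeding lag. A lag $j\ge1$ exceeds exactly when
$$
\Big(W_j+\sqrt{\tfrac{n-j}\tau}\,c_j\Big)^2>\frac{(n-j)\widehat\tau}{2(k+1)\tau}. \tag{5}
$$
By (4), the right-hand side is $(2+o(1))u$. If $u\le4\log n$, it is more precisely
$$
2u+1-\frac j{2k}+o(1), \tag{6}
$$
uniformly in $j\le k$ and on $\Omega_n$.

**Lemma A.5.** *Let $0\le J=J_n\le\min(k,m)$ satisfy $\sup_{j>J}|c_j|=o(k^{-1/2})$. Then $\mathbb P(\widehat k_n>J)=1-e^{-\Lambda_n}+o(1)$, and*
$$
n\,\mathbb E\sum_{J<j\le\widehat k_n}(\widehat\varphi_{j,n}-\varphi_j)^2=(2+o(1))\|\varphi\|^2k\Psi(\Lambda_n)+o(1).
$$

**Proof.** Uniformly in $1\le j\le k$, we have $n(\widehat\varphi_{j,n}-\varphi_j)^2=(2+o(1))\|\varphi\|^2W_j^2$. So we study $\Xi=\sum_{J<j\le\widehat k_n}W_j^2$.

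*Small lags.* Suppose that $u\ge\frac12\log n$. By (5), on $\Omega_n$ a lag $j>J$ can exceed only if $W_j^2>u$. Markov's inequality with twentieth moments gives
$$
\mathbb P(J<\widehat k_n\le m)=O(m^{-4}). \tag{7}
$$
By the Cauchy–Schwarz inequality, $\mathbb E[\Xi;\widehat k_n\le m]=O(1/m)$. If instead $u<\frac12\log n$, then $\Lambda_n\to\infty$, and this expectation is $O(m)=o(k\Psi(\Lambda_n))$.

*Large lags, when $u>4\log n$.* On $\Omega_n$, an exceeding lag $j>m$ has $W_j^2>7\log n$. Lemma A.3 gives $\mathbb P(\widehat k_n>m)=O(n^{-5/2})$, so $\mathbb E[\Xi;\widehat k_n>m]=O(kn^{-5/4})\to0$. Since $k\Lambda_n\to0$, the lemma holds in this case.

*Large lags, when $u\le4\log n$.* Here $k\ge n/(16\log n)$, and $\Lambda_n\ge n^{-4}$ for large $n$. We claim that, for each fixed $s\in[0,1)$,
$$
\mathbb P\big(\widehat k_n>\max(m,sk)\big)\sim1-e^{-\Lambda_nG(s)}. \tag{8}
$$
For $j>m$, the term containing $c_j$ in (5) is negligible. If $u\ge\frac12\log n$, then on $\Omega_n$ the event in (8) lies between two events of the kind in Lemma A.4, both with deterministic $x_j^2$ of the form (6). For either of them,
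$$
\mu\sim\frac{e^{-u-1/2}}{\sqrt{\pi u}}\;k\int_s^1e^{y/4}\,dy=\Lambda_nG(s).
$$
If $u<\frac12\log n$, both sides of (8) tend to one. For the left-hand side, this follows from Lemma A.4 at the higher level $x_j^2=\frac32\log n$. This proves (8), and with (7) the first assertion.

On $\Omega_n\cap\{\widehat k_n>m\}$ we have $\Xi=\widehat k_n+o(k)$ uniformly. Hence
$$
\mathbb E[\Xi;\widehat k_n>m]=k\int_0^1\mathbb P\big(\widehat k_n>\max(m,sk)\big)\,ds+o\big(k\min(1,\Lambda_n)\big).
$$
The integrand is at most its value at $s=0$, which is $O(\min(1,\Lambda_n))$. By (8) and bounded convergence, the right-hand side is equivalent to $k\Psi(\Lambda_n)$. ∎

### A.3. Proof of Theorem 3.1

On $\Omega_n$, the lag $K$ exceeds for large $n$. Lemma A.5 with $J=K$ gives the formula, and (1) gives the criterion.

For the almost sure statement, choose $\eta>0$ such that $2u\ge(2+4\eta)\log n$ for large $n$. By the Borel–Cantelli lemma, $\Omega_n$ holds eventually. By (5), it suffices to show that almost surely $\max_{j\le k}W_j^2\le(2+3\eta)\log n$ for large $n$.

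There is a $c>0$ such that, for large $n$,
$$
\mathbb P\Big(\max_{j\le n/2}W_j^2>(2+2\eta)\log n\Big)\le n^{-c}. \tag{9}
$$
For the lags $j>m$, this follows from Lemma A.3 and a union bound. For $j\le m$, write $W_j=(W_j+W_l)-W_l$ with $l=\lfloor n/2\rfloor$. Both terms have variance between two positive constants, so Lemma A.3 applies to each after normalization.

Take an integer $B>1/c$. The bound (9) is summable along $n_i=i^B$. For $n_i\le n<n_{i+1}$ and $j\le k_n$, the increment $S_j(n-j)-S_j(n_i-j)$ has $O(n^{1-1/B})$ terms. By Lemma A.1(iii), it is at most $n^{1/2-1/(4B)}$ in absolute value outside a negligible event. So almost surely, uniformly in $j\le k_n$, the value of $|W_j|$ at sample size $n$ is at most its value at $n_i$ plus $o(1)$. This gives the required bound. ∎

### A.4. Proof of Theorem 3.2

On $\Omega_n$ we have $\widehat k_n\ge K$ for large $n$, so
$$
\|\widehat\varphi_n-\varphi\|^2=\sum_{j\le\widehat k_n}(\widehat\varphi_{j,n}-\varphi_j)^2 .
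$$
The terms $j\le K$ have total expectation $(v_K+o(1))/n$. The others are given by Lemma A.5 with $J=K$. The two criteria follow from (1) and $\Psi(\lambda)\asymp\min(1,\lambda)$. ∎

### A.5. Proof of Theorem 3.3

Choose $J=\lceil C_0\log k\rceil$, with $C_0$ so large that $\sum_{j>J}\varphi_j^2\le k^{-2}$. Put $\varepsilon_n=1/k+(k/n)\min(1,\Lambda_n)$. Then $J/n=O(\varepsilon_n)$. Indeed, $J/n=O(1/k)$ if $u\ge\frac12\log n$, and $\Lambda_n\to\infty$ otherwise. By Lemmas A.1(iii) and A.5,
$$
\mathbb E\sum_{j\le\widehat k_n}(\widehat\varphi_{j,n}-\varphi_j)^2=O(\varepsilon_n).
$$
For $\widehat k_n<j\le J$ we have $|\varphi_j|\le\gamma_n+|\widehat\varphi_{j,n}-\varphi_j|$. Also $\mathbb E\gamma_n^2=O(1/k)$. Therefore
$$
\mathbb E\sum_{j>\widehat k_n}\varphi_j^2=O(J/k+J/n+k^{-2}),
$$
which proves the first assertion.

In the ARMA case, the coefficients eventually satisfy a linear recurrence of some order $d$. Thus, from some index on, the vectors $z_j=(\varphi_j,\dots,\varphi_{j+d-1})^\top$ satisfy $z_{j+1}=Mz_j$, where the matrix $M$ is invertible and has spectral radius less than one. Consequently, for all $q\ge0$,
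$$
c\,\varphi_q^2\le\sum_{j>q}\varphi_j^2\le C\sup_{j>q}\varphi_j^2 . \tag{10}
$$
The finitely many initial values of $q$ are covered because every tail sum is positive.

Let $\Delta=\max_{j\le J}|\widehat\varphi_{j,n}-\varphi_j|$, so that $\mathbb E\Delta^4=O(J/n^2)$. By (10), $\sum_{j>\widehat k_n}\varphi_j^2\le C(\gamma_n+\Delta+1/k)^2$. The expectation of this bound is $O(\varepsilon_n)$, which gives the upper estimate.

For the lower estimate, Lemma A.5 shows that the MISE is at least $c(k/n)\min(1,\Lambda_n)-o(1/n)$. This suffices if $\Lambda_n$ is bounded away from zero, since then $k\ge cn/\log n$.

If $\Lambda_n\to0$, it remains to bound the MISE below by $c/k$. In this case $u\ge\frac12\log n$ eventually, so $\Delta=o_{\mathbb P}(k^{-1/2})$. With probability tending to one, $\Omega_n$ holds and $\widehat k_n\le J$, so that $|\varphi_{\widehat k_n}|\ge\gamma_n-\Delta\ge ck^{-1/2}$. The first inequality in (10) completes the proof. ∎

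Corollary 3.4 follows from Theorems 3.1–3.3 and (1).

### A.6. Proof of Proposition 3.5

We have $\mathbb E\sum_{K<j\le k}|\widehat\varphi_{j,n}|^\nu=O(kn^{-\nu/2})\to0$. So the new threshold is $(1+o_{\mathbb P}(1))(k^{-1}\sum_j|\varphi_j|^\nu)^{1/\nu}$, and the lag $K$ exceeds with probability tending to one. Uniformly in $K<j\le k$, the lag $j$ exceeds exactly when
$$
W_j^2>(1+o_{\mathbb P}(1))\,(t_\nu/t)^{2/\nu}\,\nu\log n .
$$
The lags $j\le m$ are excluded as in (7). For the others, apply Lemma A.4 at levels slightly below and slightly above this one. Since $2\log k\sim\nu\log n$, we get $\mu\to0$ if $t<t_\nu$, and $\mu\to\infty$ if $t>t_\nu$. ∎

### A.7. Proof of Theorem 4.1

The innovations involved have indices $1-K,\dots,n$, and there are $N=n+K$ of them. With sums over these indices, put
$$
Q=\sum_sZ_s^2,\qquad V_d=\sum_sZ_s^2Z_{s+d}^2\quad(d\ge1).
$$
Set $\psi_i=0$ outside $\{0,\dots,K\}$, and $r_j=\sum_i\psi_i\psi_{i+j}$. Then
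$$
T_j:=(n-j)\widehat c_j=\sum_{s,t}g_j(s,t)Z_sZ_t,\qquad g_j(s,t)=\sum_{i=1}^{n-j}\psi_{i-s}\psi_{i+j-t}.
$$
We have $|g_j|\le1$, and $g_j(s,t)=0$ unless $|t-s-j|\le K$. Moreover, $g_j(s,s)=r_j$ for $1\le s\le n-K$, and $|g_j(s,s)-r_j|\le1$ for the other $2K$ indices.

*The finite sample bound.* We use exchangeability, as Dufour and Roy (1985) do for moments of sample autocorrelations. It gives $\mathbb E(Z_s^2/Q)=1/N$, and $\mathbb E(Z_s^2Z_t^2/Q^2)\le1/(N(N-1))$ for $s\ne t$. Given the moduli $|Z_s|$, the signs are independent and uniform. Separating diagonal and off-diagonal terms, we obtain
$$
\mathbb E(T_j/Q-r_j)^2\le\frac{2K}N+\frac{2(2K+1)}{N-1}.
$$
Hence $\Theta=\sum_{j=0}^k(T_j/Q-r_j)^2$ satisfies
$$
\mathbb E\Theta\le(6K+2)\frac{k+1}{n-1}. \tag{11}
$$

Suppose that $\Theta\le r_K^2/4$. Since $1\le n/(n-j)\le2$, $r_0=1$ and $|r_j|\le1$, we have $1/4\le n^2\widehat\tau/Q^2<16(K+2)$. Therefore
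$$
\begin{aligned}
T_j^2\le\frac{Q^2}{32(k+1)}\quad&\Longrightarrow\quad j\text{ does not exceed},\\
T_j^2\ge\frac{16(K+2)Q^2}k\quad&\Longrightarrow\quad j\text{ exceeds}.
\end{aligned}\tag{12}
$$
In particular, $K$ exceeds when $k\ge64(K+2)/r_K^2$, where $r_K=\psi_0\psi_K$. For such $k$, the event $\Theta\le1/(32(k+1))$ implies $\widehat k_n=K$. Markov's inequality and (11) give the stated bound, and hence consistency when $k=o(\sqrt n)$.

*Necessity.* We show that two large innovations less than $k$ apart typically create an exceeding lag. By (11), the implications (12) hold with probability tending to one. Also, for $j>K$, the variable $T_j$ is centred given the moduli, and
$$
\mathbb E\big(T_j^2\,\big|\,(|Z_s|)_s\big)\le\sum_{|d-j|\le K}V_d . \tag{13}
$$

**Lemma A.6.** *Let $A=A_n\to\infty$, $w=\mathbb P(|Z_0|\ge A)$ and $\lambda_n=nkw^2$. Suppose that, along a sequence of sample sizes, $\liminf\lambda_n>0$,*
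$$
\mathbb P\Big(Q\le\frac{A^2\sqrt k}{8\sqrt{K+2}}\Big)\to1,\qquad\text{and}\qquad\max_{1\le d\le2k}\mathbb P(V_d>\epsilon A^4)\to0\ \text{ for all }\epsilon>0 .
$$
*Then, along that sequence, $\mathbb P(\widehat k_n>K)\ge\lambda_n/(1+\lambda_n)-o(1)$.*

**Proof.** Consider the pairs $1\le s<t\le n-K$ with $K<t-s\le k$. Let $H$ count those for which $|Z_s|\ge A$ and $|Z_t|\ge A$. Then $\mathbb EH\sim\lambda_n$. Each pair meets at most $4k$ others, and $kw=o(\lambda_n)$ because $nw=\sqrt{\lambda_nn/k}\to\infty$. Thus
$$
\mathbb EH^2\le\mathbb EH+4kw\,\mathbb EH+(\mathbb EH)^2\sim\lambda_n+\lambda_n^2 .
$$
For a pair with $j=t-s$, we have $g_j(s,t)=1$, and
$$
T_j=Z_sZ_t+Z_s\zeta+Z_t\zeta'+T',
$$
where $(\zeta,\zeta',T')$ is independent of $(Z_s,Z_t)$. Each of $\zeta$ and $\zeta'$ combines at most $4K+2$ innovations with bounded coefficients, and $T'$ obeys the bound (13). So, uniformly over the pairs, the conditions
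$$
|\zeta|\le A/6,\qquad|\zeta'|\le A/6,\qquad|T'|\le A^2/6
$$
hold with probability tending to one.

Let $H'$ count the pairs counted by $H$ that also satisfy these conditions. By independence, $\mathbb EH'\sim\lambda_n$. Hence
$$
\mathbb P(H'>0)\ge\frac{(\mathbb EH')^2}{\mathbb EH^2}\ge\frac{\lambda_n}{1+\lambda_n}-o(1).
$$
Any such pair gives $|T_j|\ge A^2/2$. By (12) and the assumption on $Q$, the lag $j$ then exceeds, outside a single event whose probability tends to zero. ∎

Now suppose that $k_{n_i}\ge c\sqrt{n_i}$ along a subsequence, and put
$$
w_i=\frac{\sqrt{k_{n_i}}}{16\sqrt{K+2}\;n_i}.
$$
Since $w_i\to0$, we can thin the subsequence so that $\sum_iw_i<1$ and $\sum_{l>i}w_l\le n_i^{-2}$. Let $Z_0$ be symmetric, with $|Z_0|=n_1\cdots n_i$ with probability $w_i$, and $|Z_0|=1$ otherwise.

Take $n=n_i$ and $A=n_1\cdots n_i$. Then $w\sim w_i$, so $\lambda_n\asymp k^2/n$ is bounded away from zero. With probability tending to one, each $|Z_s|$ either equals $A$ or is at most $A/n$. The number of those equal to $A$ is $(1+o_{\mathbb P}(1))nw_i$, which gives the condition on $Q$. On the same event, $V_d/A^4$ has expectation at most $N(w_i+n^{-2})^2=O(k/n)\to0$. Lemma A.6 gives $\liminf_i\mathbb P(\widehat k_{n_i}>K)>0$. ∎

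### A.8. Proof of Theorem 4.2

Put $\omega=\max(1,2/\beta)$. Then
$$
\theta<\theta_c(\beta)\iff\frac{1+\theta}\beta<\omega-\frac\theta2,
$$
and the same holds with both inequalities reversed.

For $0<p<\beta$ with $p\le2$, subadditivity gives
$$
\mathbb EQ^{p/2}\le Cn,\qquad\mathbb EV_d^{p/2}\le Cn . \tag{14}
$$
The law of large numbers for $\min(Z_s^2,1)$ and the inequality $Q\ge\max_sZ_s^2$ give matching lower bounds on $Q$. Thus $Q=n^{\omega+o_{\mathbb P}(1)}$.

*The case $\theta<\theta_c(\beta)$.* For independent centred variables and $1\le q\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^q\le2\sum_i\mathbb E|\xi_i|^q$. Splitting according to the parity of $\lfloor s/d\rfloor$ writes $V_d$ as two sums of independent terms. Hence $\mathbb E|V_d-\mathbb EV_d|^{p/2}\le Cn$ when $2<p\le4$ and $p<\beta$. Together with (14), this gives, for every $0<p<\min(\beta,4)$,
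$$
\max_{d\le2k}V_d=O_{\mathbb P}\big(n+(nk)^{2/p}\big).
$$

By the inequality of Bonami (1970), a polynomial $Y$ of degree two in independent uniform signs satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ for $q\ge2$. Apply this to $T_j$ given the moduli, with $q$ large, and use (13) and a union bound. For every $\epsilon>0$, with probability tending to one,
$$
\max_{K<j\le k}|T_j|\le n^{\max(1/2,\,(1+\theta)/\beta)+\epsilon}.
$$
For small $\epsilon$, the exponent is less than $\omega-\theta/2$. By (12), with probability tending to one no lag beyond $K$ exceeds, while $K$ does.

*The case $\theta>\theta_c(\beta)$.* Take $A=n^\delta$ with $\omega-\theta/2<2\delta<(1+\theta)/\beta$. Then $\lambda_n=n^{1+\theta-2\delta\beta+o(1)}\to\infty$ and $Q=o_{\mathbb P}(A^2\sqrt k)$. Since $4\delta>2\omega-\theta>\omega$, the bound (14) gives the condition on $V_d$ in Lemma A.6. Therefore $\mathbb P(\widehat k_n>K)\to1$. ∎

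## References

[1] Aubin, J.-B. & Ignaccolo, R. Hybrid projection estimation for a wide class of functional parameters. Preprint.

[2] Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. *Suppl. J. Roy. Statist. Soc.*, 8, 27–41.

[3] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 335–402.

[4] Bosq, D. (2005). Estimation suroptimale de la densité par projection. *Canad. J. Statist.*, 33, 21–37.

[5] Bosq, D. & Blanke, D. (2007). *Inference and Prediction in Large Dimensions.* Wiley, Chichester.

[6] Cencov, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math.*, 3, 1559–1562.

[7] Dufour, J.-M. & Roy, R. (1985). Some robust exact results on sample autocorrelations and tests of randomness. *J. Econometrics*, 29, 257–273.

[8] Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.*, 16, 305–312.

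[9] Jirak, M. (2011). On the maximum of covariance estimators. *J. Multivariate Anal.*, 102, 1032–1046.

[10] Kasugai, Y. (2026). A square-root bound for the peak sidelobe level of binary sequences. *arXiv:2612.28471.*

[11] Politis, D. N. (2003). Adaptive bandwidth choice. *J. Nonparametr. Stat.*, 15, 517–533.

[12] Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

[13] Saulis, L. & Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations.* Kluwer, Dordrecht.

[14] Souare, M. (2008). Estimation suroptimale de la densité spectrale par projection adaptative: application à l'estimation de l'ordre d'une moyenne mobile. *C. R. Math. Acad. Sci. Paris*, 346, 999–1002.

[15] von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 299–303.

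[16] Xiao, H. & Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. *Statist. Sinica*, 24, 577–599.
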